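# One Layer Ordering Suffices for Noise-Stable Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper et al. recently proved that every ordering of attention and recurrent layers is the best one for some task. They asked which properties of a task predict a good ordering before training. We show that noise stability in the distant past is such a property.

Consider a task on random inputs that depends arbitrarily on its last $W$ tokens and is close to a degree-$d$ polynomial in the older bits. Take any hybrid with total window $W$ and $B$ bits of nonlinear recurrent state, at any depth and in any order. We prove that one windowed layer followed by one *linear* recurrence matches its squared error, up to $\epsilon$ plus the high-degree mass of the task. The new window is $(d+3)W$ and the recurrence has dimension $O(1+B/d)^d/\epsilon^2$. This dimension is independent of length, window, depth and precision, and for constant $\epsilon$ it is optimal up to a factor $2^{O(d)}$.

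We also give semidefinite programs, computable from the task in polynomial time for fixed $d$, that bound the achievable error from both sides and indicate whether attention must precede recurrence.

## 1 Introduction

Many recent language models combine attention layers ($\mathtt T$) with recurrent layers ($\mathtt S$). At depth $D$ there are $2^D$ arrangements, far too many to compare by training.

Cooper et al. [1] studied this choice in a general model: a $\mathtt T$-layer is any function of a sliding window, and an $\mathtt S$-layer is any finite-state machine. For every ordering they found a task that it solves with $O(\log m)$ bits of state and precision and window $m+1$. Orderings that lack its alternation pattern need $\Omega(m)$ bits or a polynomially larger window. So no ordering can be discarded in the worst case. Their tasks come from the probabilistic method, and they leave open how to choose an ordering from the properties of a given task.

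We answer this question for tasks that tolerate a little noise in their distant context. The recent context may be used in any way. The condition is suggested by evidence that language models use nearby words precisely and distant words coarsely [2], and that many language classification tasks have low sensitivity [3].

Our main result is that **on these tasks the ordering $\mathtt{TS}$ is universal**. It matches every hybrid of every depth, with polynomial overhead at any fixed degree. Moreover, its recurrence can be taken to be linear, so that it runs as a parallel scan. The standard linearization of a $B$-bit machine has dimension $2^B$, while ours has dimension polynomial in $B$.

We also show that **the achievable error can be predicted without training**. A semidefinite program built from correlations of the task gives a lower bound for all orderings at once, and its solution rounds to a $\mathtt{TS}$ model. A second program does the same for orderings that put all recurrence first.

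Section 2 states the results and explains the method. Section 3 treats finite precision, diagonal recurrences and correlated inputs. Related work and complete proofs are in the appendices.

## 2 A Universal Ordering for Noise-Stable Tasks

**Preliminaries and Notation.** The input is $x=(x_1,\dots,x_L)$, with independent uniform tokens $x_t\in\{\pm1\}^p$. We write $x_{(s,t]}=(x_{s+1},\dots,x_t)$, $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|^2=\mathbb E[f^2]$. For a set $\alpha$ of input bits, $\chi_\alpha$ is their product. These products form an orthonormal basis.

A *task* is a sequence of real functions $F_t(x_{\le t})$ with $\|F_t\|\le1$. It is *bounded* if $|F_t|\le1$ everywhere. A model $M$ with outputs $M_t$ has error $\mathrm{err}_t(M)=\|F_t-M_t\|^2$ at position $t$. The average over $t$ is $\mathrm{err}(M)$.

**Layers.** A $\mathtt T$-layer with window $W_i$ outputs any function of its last $W_i$ inputs. An $\mathtt S$-layer with $B_i$ bits has at most $2^{B_i}$ states. It updates its state by any function of the old state and current input, and outputs any function of the new state and current input. All maps may depend on the position. This is the model of [1] with positional encodings.

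The *profile* is the word of layer types. A *$(B,W)$-hybrid* is a stack of any depth and profile with
$$\sum_i B_i\le B,\qquad 1+\sum_i(W_i-1)\le W .$$
Its *precision*, the number of bits passed between layers at one position, is unrestricted unless stated.

**Linear Models.** In a *linear $\mathtt{TS}$ model* of dimension $r$, the $\mathtt T$-layer emits a matrix $A_t\in\mathbb R^{r\times r}$ and a vector $c_t\in\mathbb R^r$. The recurrent layer starts from a fixed $h_0$ and computes
$$h_t=A_th_{t-1},\qquad M_t=c_t^\top h_t .$$
In a *linear $\mathtt{ST}$ model*, $A_t$ depends only on $t$ and $x_t$, and a final $\mathtt T$-layer reads the pairs $(h_t,x_t)$.

**Far Degree.** Fix integers $W,d\ge1$. At position $t$, call the bits of $x_{\le t-W}$ *far*. Let $\Pi_t$ be the orthogonal projection onto the span of the $\chi_\alpha$ with at most $d$ far bits. Put
$$\delta_t=\|F_t-\Pi_tF_t\|^2,\qquad \delta=\frac1L\sum_t\delta_t .$$

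Noise-stable tasks have small $\delta_t$. Indeed, let $x'$ be $x$ with each far bit flipped independently with probability $\rho\le1/2$. A term with $k$ far bits enters $\mathbb E(F_t(x)-F_t(x'))^2$ with weight $2(1-(1-2\rho)^k)$. Hence
$$\delta_t\le\mathbb E\,(F_t(x)-F_t(x'))^2\qquad\text{whenever } d\ge1/\rho .$$

### 2.1 The Cost of Reordering

**Theorem 1 (Universality of $\mathtt{TS}$).** *Let $F$ be a task, $M$ a $(B,W)$-hybrid and $\epsilon\in(0,1)$. There is a linear $\mathtt{TS}$ model $M'$ with window $(d+3)W$ and dimension*
$$r\le\frac{16}{\epsilon^2}\Big(128+\frac{256B}{d}\Big)^d$$
*such that $\mathrm{err}_t(M')\le\mathrm{err}_t(M)+\delta_t+\epsilon$ for every $t$.*

The factor $(B/d)^d$ is necessary, even for simulating two layers and even with a nonlinear recurrence.

**Theorem 2 (Optimality).** *Let $b\ge2$ be a power of two, $B=bd$, $N=b^d$, $W=N^2+1$ and $L>W$. There is a task with $\delta=0$, solved exactly by a $(B,W)$-hybrid with profile $\mathtt{ST}$, for which the following hold.*

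1. *Every linear $\mathtt{TS}$ model with window less than $L$ and $\mathrm{err}_L\le1/2$ has dimension at least $N/8$.*
2. *Every hybrid with profile $\mathtt T^i\mathtt S^j$, where $i,j\ge1$, with total window less than $L$, $B'$ state bits, precision $P'$ and $\mathrm{err}_L\le1/2$ has $B'+P'\ge N/8-1$.*

*The same holds with $B=d$ and $N=2^d$, for a task whose final output is $\pm1$.*

Consider the regime of [1], where $B,p=O(\log m)$, $W=O(m)$ and $L=\mathrm{poly}(m)$, and fix $\epsilon$. If $d=o(\log m)$, Theorem 1 gives dimension $m^{o(1)}$ and window $m^{1+o(1)}$. For bounded tasks, Proposition 4 below turns this into $m^{o(1)}$ bits of state and precision. At $d=\frac12\log_2m$, Theorem 2 forces $\Omega(\sqrt m)$ bits. Thus **polynomial advantages over $\mathtt{TS}$ begin at far degree $\Theta(\log m)$**.

**Warm Up: A Single Recurrent Layer.** Let $Y_t$ be the state of a $B$-bit machine after $t$ tokens. Call a polynomial $\phi$ of the past *forgotten* if
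$$\|\mathbb E[\phi\mid Y_t]\|^2<\theta\|\phi\|^2 .$$
No later output can correlate much with a forgotten polynomial. By hypercontractivity, the quadratic form on the left has trace at most
$$\kappa_B:=(2+4B/d)^d$$
on polynomials of degree at most $d$. So it has at most $\kappa_B/\theta$ eigenvalues of size $\theta$ or more.

One would like to store the values of the top eigenfunctions. But those at time $t$ need not be computable from those at time $t-1$, and projecting at each step can accumulate $L$ errors.

We instead maintain a subspace of forgotten polynomials and store its orthogonal complement. A forgotten polynomial stays forgotten after multiplication by a function of new tokens. We can therefore keep the entire old subspace and enlarge it until it is maximal. By Sylvester's law of inertia, *every* maximal forgotten subspace has the same small codimension. The stored features then obey an exact linear recurrence, and error is paid once, at the output.

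**Shifted Guards for Deep Hybrids.** If $W$ consecutive tokens are fixed, information can cross them only through recurrent states. We call such a stretch a *guard*. Fixing regularly spaced guards turns any hybrid into a $B$-bit machine that reads one block at a time. We use $d+1$ disjoint families of guards, so every monomial with at most $d$ far bits avoids one family. Inclusion–exclusion then recovers $\Pi_tM_t$ exactly from these block machines. The new $\mathtt T$-layer supplies the transition matrix of each block.

### 2.2 Predicting the Ordering from the Task

The warm-up uses only two properties of its quadratic forms: a trace bound and an inequality between consecutive times. Both are convex, so we can optimize over them without knowing any model.

Let $H_s$ be the space of polynomials of degree at most $d$ in the bits of $x_{\le s}$. For an operator $K$ on $H_s$, define
$$(K\otimes I)\sum_\alpha\phi_\alpha\chi_\alpha=\sum_\alpha(K\phi_\alpha)\chi_\alpha ,$$
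where $\phi_\alpha\in H_s$ and $\alpha$ ranges over sets of later bits.

**Definition 1 (Chain).** A *schedule* is a nondecreasing map $\sigma:\{0,\dots,L\}\to\{0,\dots,L\}$ with $\sigma(t)\le\max(0,t-W)$. A *chain* along $\sigma$ is a sequence of positive semidefinite operators $K_t$ on $H_{\sigma(t)}$, each preserving every homogeneous degree, with
$$K_0=1,\qquad K_t\preceq K_{t-1}\otimes I\quad\text{on }H_{\sigma(t)} .$$
Its *cost* is $\max_t\operatorname{tr}K_t$. It *covers* a function $g_t(x_{\le t})$ *with weight $a$* if $\Pi_tg_t=g_t$ and
$$\langle\xi,g_t\rangle^2\le a\,\langle\xi,(K_t\otimes I)\xi\rangle\qquad\text{for all }\xi\in H_{\sigma(t)}\otimes L^2(x_{(\sigma(t),t]}).$$

We assign to $\mathtt{ST}$ the single schedule $\sigma(t)=\max(0,t-W)$. We assign to $\mathtt{TS}$ the schedules $\sigma_0,\dots,\sigma_d$. Here $\sigma_j(t)$ is the largest $s\in[0,t-2W]$ with $s\equiv jW\pmod{(d+1)W}$, or $0$ if there is none.

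**Definition 2 (Ordering Programs).** Let $a_d=4^d(d+1)$. For $\tau\in\{\mathtt{ST},\mathtt{TS}\}$ and $\kappa\ge1$, put
$$\Phi_\tau(\kappa)=\min\ \frac1L\sum_{t}\Big\|\Pi_tF_t-\sum_jg_{j,t}\Big\|^2 .$$
The index $j$ runs over the schedules of $\tau$. The minimum is over one chain of cost at most $\kappa$ along each schedule, and functions $g_{j,t}$ that this chain covers with weight $a_d$.

**Theorem 3 (Prediction).** *For every task, every $\tau\in\{\mathtt{ST},\mathtt{TS}\}$, $\kappa\ge1$ and $\epsilon\in(0,1)$, the following hold.*

1. *(Completeness) Some linear model with profile $\tau$, window $(d+3)W$ and dimension at most $16\cdot64^d\kappa/\epsilon^2$ has $\mathrm{err}\le\Phi_\tau(\kappa)+\delta+\epsilon$.*
2. *(Soundness for all orderings) Every $(B,W)$-hybrid has $\mathrm{err}\ge\Phi_{\mathtt{TS}}(\kappa_B)$.*
3. *(Soundness for recurrence first) Every $(B,W)$-hybrid with profile $\mathtt S^i\mathtt T^j$ has $\mathrm{err}\ge\Phi_{\mathtt{ST}}(\kappa_B)$.*
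4. *(Efficiency) Given query access to a bounded task, $\Phi_\tau(\kappa)$ and $\delta$ can be estimated within $\epsilon$, with probability $0.99$, in time polynomial in $(Lp+1)^d$ and $1/\epsilon$.*

A large value of $\Phi_{\mathtt{TS}}(\kappa_B)$ rules out every depth and ordering at that budget. A large value of $\Phi_{\mathtt{ST}}(\kappa_B)$ rules out every profile that does not contain $\mathtt{TS}$. When $\delta$ is small, a small value of either program yields a two-layer model.

Adjacent layers of one type can be merged [1], so a profile without $\mathtt{TS}$ reduces to $\mathtt T$, $\mathtt S$ or $\mathtt{ST}$. At constant far degree, and up to the overhead of Theorem 1, the $2^D$ profiles therefore fall into **four classes**. The profiles $\mathtt T$ and $\mathtt S$ are incomparable, $\mathtt{ST}$ lies above both, and $\mathtt{TS}$ lies above all three. Tasks of degree at most two separate these classes (Appendix C.3).

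## 3 Practical Layers and Correlated Inputs

The linear model has a small implementation in bits, so it belongs to the model class of [1].

**Proposition 4 (Finite Precision).** *For a bounded task, the model of Theorem 1 can be run with numbers of $\beta=O(d\log(2Lp/\epsilon))$ bits, at the cost of a further $\epsilon$ in error. It then has $O(r\beta)$ state bits and precision $O(r^2\beta)$.*

Dense transition matrices are not essential. Call a recurrent layer *diagonal* if it computes $z_t=\gamma_t\odot z_{t-1}+b_t$ between two position-wise maps, where the gate $\gamma_t$ is a $0/1$ vector depending only on $t$.

**Proposition 5 (Diagonal Recurrences).** *The recurrent layer in Theorem 1 can be replaced by $d$ diagonal layers, each of dimension at most $r\lceil\log_2L\rceil$, without changing the output.*

The inputs may also come from a Markov source over a finite vocabulary $\mathcal V$.

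**Proposition 6 (Markov Inputs).** *Suppose $x_t=G_t(x_{t-k},\dots,x_{t-1},u_t)\in\mathcal V$, where $k\ge1$ and the $u_t$ are independent uniform bit strings. Measure $\delta_t$ by viewing $F_t$ as a function of $u$. Then Theorem 1 holds with $B+k\lceil\log_2|\mathcal V|\rceil$ in place of $B$ in the dimension bound, and with window $(d+3)W+k$.*

## 4 Conclusion

Deep alternation and nonlinear recurrence can give exponential savings over a linear $\mathtt{TS}$ model only through high-degree dependence on the distant past. For the low-degree part of a task, that one architecture suffices and a convex program predicts the memory it needs.

The theory has limits. As in [1], the $\mathtt T$-layer is an arbitrary function of its window, and we do not show that a small softmax layer can compute it. Our weights depend on position, the constants are large, and the results concern representation rather than gradient training. Exact retrieval by a long address in the distant past has high degree and lies outside the useful range of Theorem 1. Extending the collapse to hybrids that also have a few global attention layers is a natural next question.

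## Appendix A: Related Work

**Theory of Hybrid Models.** The closest work is [1], which builds on the separation of hybrid from pure models in [4]. For hybrids with full attention, [5] gives conditional separations from pure models, and [6] shows that many recurrent layers cannot make up for missing attention layers. These works construct tasks that separate architectures. Theorem 1 is a simulation that applies to every model of the kind studied in [1].

**Linear and Nonlinear Recurrence.** In the worst case, nonlinear recurrence is stronger than linear recurrence under a complexity assumption [7]. For analytic systems, Carleman linearization realizes a truncated Volterra series by a bilinear system [8]. Theorem 1 is a discrete, average-case counterpart that assumes no smoothness or stability of the update rule. Other linearization results concern algebraic streaming algorithms for linear maps [9] and spectral predictors of dynamical systems [10].

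**Sources of the Techniques.** Lemma 1 adapts the staggered state records of [1]. Lemma 2 is a standard use of hypercontractivity, in the style of [11, 12]. Maximal negative subspaces come from Hankel-norm approximation of linear systems [14, 15], whose time-varying form is treated in [16]. Lemma 4 applies that idea to the conditional expectations of a nonlinear machine. By comparison, the usual error bound for tensor-train truncation grows with the number of cuts [17]. The guards use the shifting idea of [18], and part 2 of Theorem 2 follows a simultaneous-message argument in the style of [19].

## Appendix B: Proving Theorem 1

We first extract chains from a hybrid and then round chains to linear recurrences.

### B.1 From hybrids to chains

**Lemma 1 (Cuts).** *For every $(B,W)$-hybrid there are functions $Z_s$, for $0\le s\le L-W$, each with at most $2^B$ values, such that:*

1. *$Z_s$ depends only on $x_{\le s+W-1}$;*
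2. *for $s'\ge s$, $Z_{s'}$ is a function of $Z_s$ and $x_{(s,s'+W-1]}$;*
3. *for $t\ge s+W$, $M_t$ is a function of $Z_s$ and $x_{(s,t]}$.*

*For a profile $\mathtt S^i\mathtt T^j$, the term $W-1$ can be dropped from the first two statements.*

*Proof.* Let $\lambda_i\le W-1$ be the sum of $W_j-1$ over the $\mathtt T$-layers $j\le i$. Let $Z_s$ list the state of each $\mathtt S$-layer $i$ at position $s+\lambda_i$. Statement 1 follows from causality.

We claim that for $t>s+\lambda_i$, the output and any state of layer $i$ at position $t$ are functions of $Z_s$ and $x_{(s,t]}$. This holds for the input, with $\lambda_0=0$, and we continue by induction on $i$. A $\mathtt T$-layer at such a position reads only positions greater than $s+\lambda_{i-1}$. An $\mathtt S$-layer can be restarted from its listed state, after which it reads only positions greater than $s+\lambda_i=s+\lambda_{i-1}$.

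The claim gives statements 2 and 3. For the profile $\mathtt S^i\mathtt T^j$, every $\mathtt S$-layer has offset $0$. ∎

Let $Q_k$ be the projection onto homogeneous degree $k$, and let $Q_{\le d}=\sum_{k\le d}Q_k$. We use the hypercontractive inequality [13, Theorem 9.21]: if $\phi$ has degree at most $d$ and $q\ge2$, then $\|\phi\|_q\le(q-1)^{d/2}\|\phi\|_2$.

**Lemma 2 (Trace Bound).** *Let $Y$ be a function of uniform bits with at most $2^B$ values, and let $E$ be conditional expectation given $Y$. Then $\operatorname{tr}(Q_{\le d}EQ_{\le d})\le\kappa_B$.*

*Proof.* For each value $y$ with probability $\mu_y>0$, let $\nu_y=\mathbf 1[Y=y]/\mu_y$. For a unit-norm $\phi$ of degree at most $d$, Hölder's inequality gives
$$\langle\phi,\nu_y\rangle\le\mu_y^{-1/q}\|\phi\|_q\le\mu_y^{-1/q}(q-1)^{d/2}.$$
The same bound therefore holds for $\|Q_{\le d}\nu_y\|$. The functions $\sqrt{\mu_y}\,\nu_y$ are an orthonormal basis of the range of $E$. So the trace equals
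$$\sum_y\mu_y\|Q_{\le d}\nu_y\|^2\le(q-1)^d\sum_y\mu_y^{1-2/q}\le(q-1)^d\,2^{2B/q},$$
where the last step uses concavity. Take $q=2+2B/d$, so that $2B/q\le d$. ∎

**Lemma 3 (Machines Give Chains).** *Let $\sigma$ be a schedule. Suppose $Y_0$ is constant, and each $Y_t$ has at most $2^B$ values and is a function of $Y_{t-1}$ and $x_{(\sigma(t-1),\sigma(t)]}$. Then there is a chain along $\sigma$, of cost at most $\kappa_B$, with the following property. For every $t$ and every function $f$ of $Y_t$ and $x_{(\sigma(t),t]}$, it covers $\Pi_tf$ with weight $(d+1)\|f\|^2$.*

*Proof.* Let $E_t$ be conditional expectation given $Y_t$, and set
$$K_t=\sum_{k=0}^dQ_kE_tQ_k .$$
Then $K_0=1$, and $\operatorname{tr}K_t=\operatorname{tr}(Q_{\le d}E_tQ_{\le d})\le\kappa_B$.

Take a homogeneous $\phi\in H_{\sigma(t)}$ and expand it as $\sum_\alpha\phi_\alpha\chi_\alpha$ over sets of bits in $x_{(\sigma(t-1),\sigma(t)]}$. Each $\phi_\alpha$ is homogeneous. Jensen's inequality and independence give
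$$\langle\phi,K_t\phi\rangle=\|E_t\phi\|^2\le\big\|\mathbb E[\phi\mid Y_{t-1},x_{(\sigma(t-1),\sigma(t)]}]\big\|^2=\sum_\alpha\|E_{t-1}\phi_\alpha\|^2 .$$
The right side is $\langle\phi,(K_{t-1}\otimes I)\phi\rangle$. Both operators preserve degree, so the inequality holds on all of $H_{\sigma(t)}$.

For the covering property, expand $f=\sum_\alpha f_\alpha\chi_\alpha$ and $\xi=\sum_\alpha\xi_\alpha\chi_\alpha$ over sets of bits in $x_{(\sigma(t),t]}$. Then $E_tf_\alpha=f_\alpha$. Let $d_\alpha$ be $d$ minus the number of far bits in $\alpha$. All bits of $x_{\le\sigma(t)}$ are far, so
$$\langle\xi,\Pi_tf\rangle=\sum_\alpha\sum_{0\le k\le d_\alpha}\langle Q_k\xi_\alpha,f_\alpha\rangle=\sum_\alpha\sum_{0\le k\le d_\alpha}\langle E_tQ_k\xi_\alpha,f_\alpha\rangle .$$
By Cauchy–Schwarz, the square of this sum is at most $\langle\xi,(K_t\otimes I)\xi\rangle\cdot(d+1)\|f\|^2$. ∎

Chains can be averaged. Suppose that, for a random $\omega$, the chain $K^\omega$ along $\sigma$ has cost at most $\kappa$ and covers $g_t^\omega$ with weight $a^\omega$. Then $\mathbb E_\omega K^\omega$ is a chain of cost at most $\kappa$. By Cauchy–Schwarz, it covers $\mathbb E_\omega g_t^\omega$ with weight $\mathbb E_\omega a^\omega$. Multiplying a covered function by $c$ multiplies its weight by $c^2$.

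**Proposition 7 (Hybrids Give Chains).** *Let $M$ be a $(B,W)$-hybrid with $\|M_t\|\le1$ for all $t$. There are chains of cost at most $\kappa_B$ along $\sigma_0,\dots,\sigma_d$, covering functions $g_{j,t}$ with weight $a_d$, such that*
$$\Pi_tM_t=\sum_jg_{j,t}\qquad\text{for every }t .$$
*If the profile is $\mathtt S^i\mathtt T^j$, the same holds with the single schedule of $\mathtt{ST}$.*

*Proof.* For the last statement, apply Lemmas 1 and 3 with $Y_t=Z_{\sigma(t)}$ and $f=M_t$.

*Decomposition.* For $0\le j\le d$, let $G_j$ be the union of the intervals $(s,s+W]$ with $s\equiv jW\pmod{(d+1)W}$. These sets partition the positions. For a nonempty $J\subseteq\{0,\dots,d\}$, put $G_J=\bigcup_{j\in J}G_j$.

Let $w$ be an independent copy of $x$. Let $M_t^{J,w}(x)$ be the output $M_t$ after the tokens at positions in $G_J\cap[1,t-W]$ are replaced by those of $w$. Then $\mathbb E_w\|M_t^{J,w}\|^2=\|M_t\|^2\le1$. We claim that
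$$\Pi_tM_t=\sum_{J\ne\emptyset}(-1)^{|J|+1}\,\mathbb E_w\,\Pi_tM_t^{J,w}.\tag{1}$$

Averaging over $w$ keeps a term $\chi_\alpha$ of $M_t$ if its far bits avoid $G_J$, and removes it otherwise. A term with more than $d$ far bits thus vanishes on both sides. Any other term has far bits that avoid $G_j$ for a nonempty set $J_\alpha$ of indices $j$. Its multiplier on the right is $\sum_{\emptyset\ne J\subseteq J_\alpha}(-1)^{|J|+1}=1$. This proves (1).

*Each summand comes from a machine.* Fix $J$ and $w$, and let $j=\min J$. Let $\tilde x$ be $x$ with all tokens in $G_J$ replaced by those of $w$. Define $Y_t=Z_{\sigma_j(t)}(\tilde x)$ when $\sigma_j(t)>0$, and let $Y_t$ be constant otherwise.

Suppose $s=\sigma_j(t)>0$. The tokens of $\tilde x$ in $(s,s+W]$ are fixed. By statements 1 and 2 of Lemma 1, $Y_t$ is therefore a function of $Y_{t-1}$ and $x_{(\sigma_j(t-1),s]}$. Also $s+W\le t-W$, so the input used in $M_t^{J,w}$ agrees with $\tilde x$ up to position $s+W$. By statements 1 and 3, $M_t^{J,w}$ is a function of $Y_t$ and $x_{(s,t]}$. Both conclusions are trivial when $s=0$.

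Lemma 3 now gives one chain along $\sigma_j$, depending on $(J,w)$, that covers every $\Pi_tM_t^{J,w}$ with weight $(d+1)\|M_t^{J,w}\|^2$.

*Averaging.* Let $g_{j,t}$ be the part of (1) with $\min J=j$. There are $2^{d-j}$ such sets $J$. Average the chains over these sets and over $w$. The resulting chain covers $g_{j,t}$ with weight $4^{d-j}(d+1)\le a_d$. ∎

### B.2 From chains to linear recurrences

**Lemma 4 (Rounding).** *Let $(K_t)$ be a chain of cost at most $\kappa$ along $\sigma$, and let $\theta\in(0,1]$. There are vectors $h_t$, each consisting of at most $\kappa/\theta$ orthonormal homogeneous polynomials in $H_{\sigma(t)}$, such that:*

1. *$h_0=1$ and $h_t=A_th_{t-1}$, where the matrix $A_t$ depends only on $x_{(\sigma(t-1),\sigma(t)]}$;*
2. *an entry of $A_t$ leading from degree $i$ to degree $k$ is homogeneous of degree $k-i$, and is zero if $k<i$;*
3. *if the chain covers $g_t$ with weight $a$, then $\|g_t-c_t^\top h_t\|^2\le a\theta$ for some vector $c_t$ depending only on $x_{(\sigma(t),t]}$.*

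*Proof.* Consider the symmetric bilinear form
$$[\phi,\psi]_t=\langle\phi,(K_t-\theta I)\psi\rangle .$$
Call a subspace *negative at time $t$* if $[\phi,\phi]_t<0$ for all its nonzero elements. We construct negative subspaces $U_t\subseteq H_{\sigma(t)}$, each spanned by homogeneous polynomials. Let $V_t$ be the ordinary orthogonal complement of $U_t$ in $H_{\sigma(t)}$. A superscript $k$ denotes the part of degree $k$. Start with $U_0=\{0\}$.

*Inheriting the old subspace.* Let $\alpha$ range over sets of bits in $x_{(\sigma(t-1),\sigma(t)]}$. The space $H_{\sigma(t)}$ is the orthogonal sum of
$$U'=\bigoplus_{k+|\alpha|\le d}U_{t-1}^k\,\chi_\alpha\qquad\text{and}\qquad V'=\bigoplus_{k+|\alpha|\le d}V_{t-1}^k\,\chi_\alpha .$$
For a nonzero $\phi=\sum_\alpha\phi_\alpha\chi_\alpha\in U'$, the chain inequality gives
$$[\phi,\phi]_t\le\sum_\alpha[\phi_\alpha,\phi_\alpha]_{t-1}<0 .$$
So $U'$ is negative at time $t$. For each $k$, extend its degree-$k$ part to a maximal negative subspace $U_t^k$ of $H^k_{\sigma(t)}$. Since $K_t$ preserves degree, $U_t=\bigoplus_kU_t^k$ is negative.

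*Dimension.* Let $R^k$ be the span of the eigenvectors of $K_t$ in degree $k$ with eigenvalue less than $\theta$. Suppose $\dim U_t^k<\dim R^k$. Then some nonzero $\psi\in R^k$ satisfies $[\psi,\phi]_t=0$ for all $\phi\in U_t^k$. Since $[\psi,\psi]_t<0$, we have $\psi\notin U_t^k$, and $U_t^k+\mathbb R\psi$ is negative. This contradicts maximality.

Hence $\dim V_t$ is at most the number of eigenvalues of $K_t$ that are at least $\theta$. That number is at most $\kappa/\theta$.

*Recurrence.* Let $h_t$ be a homogeneous orthonormal basis of $V_t$. Since $U_t\supseteq U'$, we have $V_t\subseteq V'$. Expanding each entry of $h_t$ in $V'$ gives statements 1 and 2.

*Error.* Let $\xi$ be the component of $g_t$ in $U_t\otimes L^2(x_{(\sigma(t),t]})$. Then $g_t-\xi$ has the form $c_t^\top h_t$, and
$$\|\xi\|^4=\langle\xi,g_t\rangle^2\le a\,\langle\xi,(K_t\otimes I)\xi\rangle\le a\theta\|\xi\|^2 .\qquad∎$$

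**Lemma 5 (Assembly).** *Let $\tau\in\{\mathtt{ST},\mathtt{TS}\}$. Suppose chains of cost at most $\kappa$ along the schedules of $\tau$ cover functions $g_{j,t}$ with weight $a_d$. Then a linear model $M'$ with profile $\tau$, window $(d+3)W$ and dimension at most $16\cdot64^d\kappa/\epsilon^2$ satisfies*
$$\Big\|M'_t-\sum_jg_{j,t}\Big\|\le\epsilon/4\qquad\text{for every }t .$$

*Proof.* Apply Lemma 4 to each chain with $\theta=\epsilon^2/(16(d+1)^2a_d)$. Pad each recurrence with zeros to a fixed dimension, take their direct sum, and add their outputs. The error has norm at most $(d+1)\sqrt{a_d\theta}=\epsilon/4$. Since $d+1\le2^d$, the dimension is at most
$$\frac{(d+1)\kappa}{\theta}=\frac{16\,(d+1)^4\,4^d\,\kappa}{\epsilon^2}\le\frac{16\cdot64^d\kappa}{\epsilon^2}.$$

For $\mathtt{TS}$, the matrix and readout of schedule $j$ at time $t$ depend only on $x_{(\sigma_j(t-1),t]}$. Since $t-\sigma_j(t-1)\le(d+3)W$, one $\mathtt T$-layer can emit them all.

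For $\mathtt{ST}$ and $t>W$, the matrix $A_t$ depends only on $x_{t-W}$. The recurrent layer applies it at position $t-W$. A final window of length $W+1$ sees the resulting state and all arguments of $c_t$. For $t\le W$, the vector $h_t$ is constant. ∎

### B.3 Proof of Theorem 1

Multiply each $M_t$ by the scalar that minimizes its error. This preserves the profile and budgets and does not increase $\mathrm{err}_t(M)$. It also ensures $\|M_t\|\le1$ and $\mathrm{err}_t(M)\le1$.

Proposition 7 and Lemma 5, with $\kappa=\kappa_B$, give a linear $\mathtt{TS}$ model of the stated size with $\|M'_t-\Pi_tM_t\|\le\epsilon/4$. By orthogonality,
$$\|F_t-\Pi_tM_t\|^2=\|\Pi_t(F_t-M_t)\|^2+\delta_t\le\mathrm{err}_t(M)+\delta_t\le2 .$$
The triangle inequality now gives
$$\mathrm{err}_t(M')\le\mathrm{err}_t(M)+\delta_t+\frac{2\sqrt2\,\epsilon}{4}+\frac{\epsilon^2}{16}\le\mathrm{err}_t(M)+\delta_t+\epsilon .\qquad∎$$

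## Appendix C: Omitted Details in Section 2

### C.1 Proof of Theorem 2

Write $u\in\{\pm1\}^B$ as $d$ vectors $u^1,\dots,u^d$ of length $b$, and put
$$\varphi(u)=N^{-1/2}\,u^1\otimes\dots\otimes u^d\in\mathbb R^N .$$
The rows of the Walsh–Hadamard matrix form a subgroup $\mathcal H$ of $\{\pm1\}^b$ under coordinatewise multiplication. On each coset of $\mathcal H^d$, the $N$ values of $\varphi$ are orthonormal. Call these cosets *parts*. For the $\pm1$ version, take $B=d$ and $\varphi(u)=e_u\in\mathbb R^{2^d}$, with the whole cube as the only part. In both cases $\varphi$ has degree $d$.

Let $p=B$ and $u=x_1$. The first bits of the $N^2$ tokens before $x_L$ form a matrix $X\in\{\pm1\}^{N\times N}$. The first $\log_2N$ bits of $x_L$ encode $v\in[N]$. Set
$$F_L=\varphi(u)^\top Xe_v,$$
and set all other outputs to $0$. This is a variant of the tensor look-up task of [1]. We have $\|F_L\|=1$ and $\delta=0$. An $\mathtt S$-layer that stores $u$, followed by a window of length $W$, solves it exactly.

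For the lower bounds, fix all unused bits and the part containing $u$. The bounds below hold for every such choice, and so hold on average.

*Part 1.* The output is $(A_L^\top c_L)^\top h_{L-1}$. The first factor does not depend on $u$, and the second does not depend on $v$. For fixed $X$, the $N\times N$ matrix of outputs thus has rank at most $r$. The target matrix is $OX$ for an orthogonal matrix $O$.

By Cauchy–Schwarz, the $r$ largest squared singular values of $X$ sum to at most $\sqrt{r\operatorname{tr}((XX^\top)^2)}$. Also
$$\mathbb E\operatorname{tr}((XX^\top)^2)=N^3+N^2(N-1)\le2N^3 .$$
The Eckart–Young theorem and Jensen's inequality give $\mathrm{err}_L\ge1-\sqrt{2r/N}$. Hence $r\ge N/8$.

*Part 2.* The output is determined by the joint recurrent state $Z(u,X)$ at position $L-1$ and the output $Y(v,X)$ of the last $\mathtt T$-layer at position $L$. Let $\mu(X)$ list $Z(u,X)$ for all $u$ in the part and $Y(v,X)$ for all $v$. This list has $N(B'+P')$ bits and determines all $N^2$ outputs.

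The $N^2$ targets are orthonormal linear functions of $X$. By Lemma 2 with $d=1$, the squared norms of their conditional expectations given $\mu$ sum to at most $2+4N(B'+P')$. Therefore
$$\mathrm{err}_L\ge1-\frac{2+4N(B'+P')}{N^2},$$
which gives the claim. ∎

### C.2 Proof of Theorem 3

*Completeness.* Take an optimal solution and put $g_t=\sum_jg_{j,t}$. Since $\Pi_tg_t=g_t$, the average of $\|F_t-g_t\|^2$ is $\Phi_\tau(\kappa)+\delta$. This is at most $1$, because $g_t=0$ is feasible. Lemma 5 and the triangle inequality give error at most $\Phi_\tau(\kappa)+\delta+\epsilon/2+\epsilon^2/16$.

*Soundness.* Rescale $M$ as in Appendix B.3. Proposition 7 gives a feasible solution of the relevant program with $\sum_jg_{j,t}=\Pi_tM_t$. Its value is the average of $\|\Pi_t(F_t-M_t)\|^2$, which is at most $\mathrm{err}(M)$.

*Efficiency.* Let $n=(Lp+1)^d$, which bounds the dimension of every $H_s$. Represent a function in the range of $\Pi_t$ by its matrix of Fourier coefficients. Rows are indexed by at most $n$ far monomials, and columns by monomials in the recent window. Let $C_t$ be the matrix of $\Pi_tF_t$, and put $\Gamma_t=C_tC_t^\top$.

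The operator $K_t\otimes I$ commutes with $\Pi_t$. On these matrices it acts as left multiplication by a matrix $\tilde K_t$ that is linear in $K_t$. A matrix $Y$ is covered with weight $a_d$ exactly when
$$Y=\tilde K_t^{1/2}\Psi\quad\text{for some }\Psi\text{ with }\|\Psi\|_F^2\le a_d .$$
This property survives right multiplication by a contraction. The polar decomposition gives a contraction $O_t$ with $C_t=\Gamma_t^{1/2}O_t$ and $\Gamma_t^{1/2}=C_tO_t^\top$. Replacing $C_t$ by $\Gamma_t^{1/2}$ therefore leaves the optimal value unchanged.

All matrices now have size at most $n\times n$. Writing $y$ for $Y$ as a vector, covering is the linear matrix inequality
$$\begin{pmatrix}\tilde K_t\otimes I&y\\y^\top&a_d\end{pmatrix}\succeq0 .$$
We obtain a semidefinite program of polynomial size. Its feasible set is bounded, because $K_t\preceq I$. It contains a ball of inverse-polynomial radius around the point with $Y=0$ and $K_t=\frac1{2n}(1-\frac t{2L})I$ for $t\ge1$. The ellipsoid method therefore approximates its value in polynomial time.

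It remains to estimate $\Gamma_t$. Let $u,u'$ be independent far pasts and $z$ a shared recent window. By Parseval's identity,
$$\Gamma_t[\alpha,\alpha']=\mathbb E\big[F_t(u,z)\,F_t(u',z)\,\chi_\alpha(u)\,\chi_{\alpha'}(u')\big].$$
By Hoeffding's inequality, polynomially many queries estimate all entries to any fixed inverse-polynomial accuracy. Project each estimate onto the positive semidefinite cone, and call the result $\hat\Gamma_t$.

The Powers–Størmer inequality [20] states that $\|\Gamma^{1/2}-\hat\Gamma^{1/2}\|_F^2\le\|\Gamma-\hat\Gamma\|_{\mathrm{tr}}$ for positive semidefinite matrices. The quantity $\sqrt{\Phi_\tau(\kappa)}$ is the distance from $(\Gamma_t^{1/2})_t$ to a fixed set, in the root-mean-square Frobenius norm. So the estimates determine it to the required accuracy. Finally, $\delta_t=\|F_t\|^2-\operatorname{tr}\Gamma_t$, and $\|F_t\|^2$ is estimated by sampling. ∎

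### C.3 The four classes are distinct

Let $p=1$ and $L\ge4m$, and define
$$R_s=m^{-1/2}\sum_{i=1}^mx_{s+i}\,x_{s+m+i}.$$
Suppose a predictor sees $x_{>s+m}$ and a $B$-bit function $Z$ of $x_{\le s+m}$. By Lemma 2 with $d=1$, its squared error on $R_s$ is at least
$$1-\frac1m\sum_{i=1}^m\|\mathbb E[x_{s+i}\mid Z]\|^2\ge1-\frac{2+4B}m .\tag{2}$$

- The task $F_L=x_1$ needs one recurrent bit. Every pure $\mathtt T$ model with window less than $L$ has error at least $1$.
- The task $F_L=R_{L-2m}$ needs one window of length $2m$. Every pure $\mathtt S$ model obeys (2).
- The task $F_L=R_0$ is solved by $\mathtt{TS}$ with window $2m$ and $O(\log m)$ bits. By Lemma 1, every $\mathtt S^i\mathtt T^j$ model with total window at most $L-m$ obeys (2).

## Appendix D: Omitted Details in Section 3

**Proof of Proposition 4.** Let $n=(Lp+1)^d$. A polynomial of degree at most $d$ and norm at most $1$ is bounded pointwise by $\sqrt n$. This applies to the entries of $h_t$.

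It also applies to the entries of $\Psi_{t,s}=A_t\cdots A_{s+1}$. Indeed, within one schedule $h_t=\Psi_{t,s}h_s$, the matrix $\Psi_{t,s}$ is independent of $h_s$, and the nonzero entries of $h_s$ are orthonormal. So each entry of $\Psi_{t,s}$ has norm at most $1$, and it has degree at most $d$ by Lemma 4. We may take $r\le(d+1)n$, so all these vectors and matrices have norm $\mathrm{poly}(n)$.

Round matrices and states to multiples of $2^{-\beta}$. For the computed states $\tilde h_t$, put $e_s=\tilde h_s-A_s\tilde h_{s-1}$. Then
$$\tilde h_t-h_t=\sum_{s=1}^t\Psi_{t,s}e_s,\qquad|e_s|\le\mathrm{poly}(n)\,2^{-\beta}\,(1+|\tilde h_{s-1}|).$$
For $\beta$ a large enough multiple of $\log n$, induction gives $|\tilde h_t-h_t|\le\mathrm{poly}(n)\,2^{-\beta}$ for all $t$.

Since $K_t\preceq I$, each covered function has squared norm at most $a_d$. Hence $\mathbb E|c_t|^2\le(d+1)a_d$. Replace $c_t$ by zero whenever $|c_t|^2>2(d+1)a_d/\epsilon$. This happens with probability at most $\epsilon/2$, and so costs at most $\epsilon/2$ on a bounded task. On other inputs, round $c_t$ as well. With $\beta=O(\log(n/\epsilon))$, the output moves by at most $\epsilon/10$. The original error is at most $3$, so this costs less than $\epsilon/2$. ∎

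**Proof of Proposition 5.** Split $h_t$ into parts $h_t^k$ by degree. The part $h_t^0$ is deterministic, and $h_0^k=0$ for $k\ge1$. By Lemma 4,
$$h_t^k=A_t^{kk}h_{t-1}^k+v_t^k,\qquad v_t^k=\sum_{i<k}A_t^{ki}h_{t-1}^i,$$
where $A_t^{kk}$ does not depend on the input. With $\Psi^k_{t,s}=A^{kk}_t\cdots A^{kk}_{s+1}$, this gives
$$h_{t-1}^k=\sum_{1\le s<t}\Psi^k_{t-1,s}\,v_s^k .$$

At position $t$, layer $k$ receives $A_t$, $c_t$ and $h_{t-1}^i$ for all $i<k$. It can therefore form $v_t^k$. It keeps one accumulator for each of the $\lceil\log_2L\rceil$ levels of the dyadic tree on the positions.

For sibling intervals $I<I'$, with $e=\max I$, the accumulator of their level is reset at the start of $I$. It adds $\Psi^k_{e,s}v_s^k$ at each $s\in I$ and is held fixed on $I'$. At $t\in I'$ it is read through the matrix $\Psi^k_{t-1,e}$.

Every pair $s<t$ lies in exactly one pair of sibling intervals, so the readings sum to $h_{t-1}^k$. The layer appends this vector to its input. Layer $d$ outputs $c_t^\top A_th_{t-1}$. ∎

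**Proof of Proposition 6.** Place an $\mathtt S$-layer before $M$ that stores the last $k$ tokens and generates $x$ from $u$. Apply Theorem 1 to the resulting hybrid on $u$.

The output $M'_t$ is a sum, over schedules, of products $c_t^\top A_t\cdots A_1h_0$. Within one product, the factors depend on disjoint sets of the $u_s$. Given $x$, the $u_s$ are independent, and the law of $u_s$ depends only on $x_{s-k},\dots,x_s$.

Hence $\mathbb E[M'_t\mid x]$ is obtained by replacing each factor with its conditional expectation. This is a linear $\mathtt{TS}$ model on $x$, with the same dimension and window $(d+3)W+k$. Since $F_t$ is a function of $x$, Jensen's inequality shows that its error is no larger. ∎
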